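# THE COST OF PROJECTING ONTO TWO HALF-SPACES IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid algorithms for the multiple-sets split feasibility problem project onto an intersection of two half-spaces at every step. We determine the cost of this projection in real $L_p(0,1)$, $1<p<\infty$. Cost means the worst-case number of exact, adaptively chosen integrals used by a deterministic method, with scalar computations free. If $p/(p-1)$ is an even integer, a fixed number of integrals gives the exact projection. For every other $p<2$, the optimal cost of relative error $\varepsilon$ has order $\log\log(1/\varepsilon)$. For $p>2$ it has order $\log(1/\varepsilon)$. The same holds for any fixed number $h\ge2$ of half-spaces, with constants depending only on $p$ and $h$.

**Keywords.** Split feasibility problem; Metric projection; Duality mapping; Information-based complexity.

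## 1. Introduction

The multiple-sets split feasibility problem (MSSFP), which extends a problem of Censor and Elfving [5], asks for a point $x$ with

$$x\in C_i\quad\text{and}\quad A_ix\in Q_i,\qquad i=1,\dots,m. \tag{1.1}$$

Here $C_i$ and $Q_i$ are closed convex sets in Banach spaces $X$ and $Y$, and $A_i:X\to Y$ is bounded and linear.

Takahashi [14] and Wang [15] treated the case $m=1$ by hybrid methods of the type introduced by Haugazeau [7]. For general $m$, Wang [16] proposed the iteration

$$\begin{cases} z_n=x_n-r_nJ_{X^*}\sum_{i=1}^m\big[J_X(I-P_{C_i})x_n+A_i^*J_Y(I-P_{Q_i})A_ix_n\big],\\ H_n=\{z:\langle J_X(x_n-z_n),z_n-z\rangle\ge0\},\\ H_n'=\{z:\langle J_X(x_0-x_n),x_n-z\rangle\ge0\},\\ x_{n+1}=P_{H_n\cap H_n'}x_0,\end{cases} \tag{1.2}$$

where $J$ stands for a duality mapping and $P$ for a metric projection. The advantage stated in [16] for methods of this form is that the projection onto two half-spaces has a closed form. In a Hilbert space this is Haugazeau's formula [2, 7]. We ask whether such a formula exists in $L_p$, and what the last line of (1.2) costs when it does not.

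A formula in $L_p$ must be allowed to use norms, pairings and duality mappings. Each of these needs one integral, so we count integrals. Let $N_{p,h}(\varepsilon)$ be the least number with which a deterministic method can project onto any nonempty intersection of $h$ half-spaces with relative error $\varepsilon$ (Definition 2.1). For fixed $h\ge2$ and $q=p/(p-1)$, we prove that as $\varepsilon\to0$,

$$N_{p,h}(\varepsilon)\ \begin{cases}\text{is bounded}&\text{if } p\in\{2,\frac43,\frac65,\dots\},\text{ that is, } q \text{ is an even integer},\\ \asymp\log\log(1/\varepsilon)&\text{for every other } p\in(1,2),\\ \asymp\log(1/\varepsilon)&\text{if } p>2.\end{cases} \tag{1.3}$$

The lower bounds already apply to the second iterate of (1.2).

Schöpfer, Schuster and Louis [11] computed projections onto affine subspaces through convex minimization in the dual space, and we use the same duality. For the resulting regression problem, cutting-plane methods [4] and the iterative refinement of Adil, Kyng, Peng and Sachdeva [1] have bounds proportional to $\log(1/\varepsilon)$. For a fixed number of constraints, (1.3) shows that this dependence is optimal when $p>2$ and can be improved exponentially when $p<2$. Even exponents are also known to be exceptional for storing the whole norm of a subspace; see Li, Lin and Woodruff [8].

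For scalar equations, Sikorski [12] proved that bisection is optimal among methods using adaptive linear information on smooth functions with a sign change. Doubly logarithmic bounds were obtained by Ye [17] for a class of analytic functions, by combining a search with Newton's method. Novak, Ritter and Woźniakowski [10] obtained such bounds on average. Our equations form a small monotone class, but they may be nonanalytic and degenerate at the root, so these results do not decide their complexity.

Section 3 reduces the projection to a regression problem with a well-conditioned basis. Section 4 gives the algorithms, and Section 5 gives the matching lower bounds. The first line of (1.3) and the upper bound in the third follow from standard arguments. To our knowledge, the other three bounds are new.

## 2. Preliminaries

NOTATION: $X=L_p(0,1)$ and $X^*=L_q(0,1)$ are real spaces. We put $\theta(u)=|u|^{q-1}\operatorname{sgn}u$, so that $J_{X^*}f=\|f\|^{2-q}\theta(f)$ for $f\neq0$. The Euclidean norm is $|\cdot|$, and $B(y,\delta)$ is a closed Euclidean ball. The letters $c,C$ denote positive constants that depend only on $p$ and $h$ and may change from line to line.

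After translating $x_0$ to the origin, the problem is to compute

$$x^*=P_K0,\qquad K=\{z\in X:\langle f_i,z\rangle\ge\alpha_i,\ i=1,\dots,h\}\neq\emptyset, \tag{2.1}$$

where $f=(f_1,\dots,f_h)\in(X^*)^h$ and $\alpha\in\mathbb R^h$.

**Definition 2.1.** A *method with $N$ integrals* is given $\alpha$ and proceeds as follows.

1. For $j=1,\dots,N$, it chooses a Borel function $\Phi_j:\mathbb R^h\to\mathbb R$ with $\sup_u|\Phi_j(u)|/(1+|u|^q)<\infty$, and receives the *answer* $\int_0^1\Phi_j(f(\omega))\,d\omega$.
2. It chooses a Borel function $\Theta$ and returns $\hat x=\Theta\circ f$.

Each choice is an arbitrary deterministic function of $\alpha$ and the earlier answers. The method has *error $\varepsilon$* if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ for all data in (2.1). The least $N$ for which such a method exists is $N_{p,h}(\varepsilon)$.

**Remark 2.1.** This covers every procedure built from the $f_i$ by linear combinations, norms, pairings, $J_X$, $J_{X^*}$, branching and arbitrary scalar functions. Indeed, each vector produced is a pointwise function of $f$, of growth $O(|f|)$ in $X^*$ and $O(|f|^{q-1})$ in $X$.

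The variational characterization of $P_K$ [13] and Farkas' lemma give the following.

**Lemma 2.1.** *A point $x\in K$ equals $x^*$ if and only if $x=\theta(\sum_iw_if_i)$ for some $w_i\ge0$ with $w_i(\langle f_i,x\rangle-\alpha_i)=0$ for all $i$.*

We also need three standard estimates. The first follows from the modulus of convexity of $L_s$, and the second is the Hölder continuity of the Mazur map.

**Lemma 2.2.** [3, 6]

1. *Let $D\subset L_s$ be closed and convex, $1<s<\infty$, and $x=P_D0$. If $z\in D$ and $\|z\|\le(1+\zeta)\|x\|$ with $0\le\zeta\le1$, then $\|z-x\|\le C_s\zeta^{1/\max(2,s)}\|x\|$.*
2. *If $\|g\|_q,\|g'\|_q\le2$, then $\|\theta(g)-\theta(g')\|_p\le C\|g-g'\|_q^{\min(1,q-1)}$.*
3. *If $q>2$ and $u,w\in\mathbb R$, then $|\theta(u)-\theta(w)|\ge2^{2-q}|u-w|^{q-1}$ and*
$$|\theta(u)-\theta(w)|\asymp\big(|u|^{q-2}+|u-w|^{q-2}\big)|u-w|.$$

**Lemma 2.3.** (Krein, Krasnosel'skii and Milman; see [9]) *If $V,V'$ are subspaces of a Banach space and $\dim V<\dim V'<\infty$, then some nonzero $w\in V'$ satisfies $\operatorname{dist}(w,V)=\|w\|$.*

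## 3. Reformulation for the projection step

We call linear combinations $e_1,\dots,e_n$ of the $f_i$ a *normalized system* if

$$\|e_i\|=1\quad\text{and}\quad\Big\|\sum w_ie_i\Big\|\ge2^{-h}\sum|w_i|\quad\text{for all }w\in\mathbb R^n.$$

**Lemma 3.1.** *Let $g_1,\dots,g_n$, $n\le h$, be known combinations of the $f_i$. With at most $C$ integrals one finds a normalized system with the same span, and the coefficients expressing each family through the other. If the $g_i$ are independent, then $e_i$ is a positive multiple of $g_i$ plus a combination of $g_1,\dots,g_{i-1}$.*

*Proof.* We maintain $\langle e_l,\theta(e_i)\rangle=0$ for $l>i$. Suppose $e_1,\dots,e_l$ are constructed and $g$ is the next input vector. For $i=1,\dots,l$ in turn, replace $g$ by $g-\langle g,\theta(e_i)\rangle e_i$. The result is annihilated by $\theta(e_1),\dots,\theta(e_l)$. If it is nonzero, normalize it and append it to the system.

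Pairing with $\theta(e_i)$ gives $|w_i|\le\|\sum_lw_le_l\|+\sum_{l<i}|w_l|$. By induction, $\sum|w_i|\le2^h\|\sum w_ie_i\|$. □

For a normalized system $b_1,\dots,b_k,a$ with $k\le h-1$, put $b=(b_1,\dots,b_k)$ and

$$r_y=a+b\cdot y,\qquad\Psi(y)=\tfrac1q\|r_y\|^q,\qquad y^*=\arg\min_{y\in\mathbb R^k}\Psi(y). \tag{3.1}$$

Then $\|r_y\|\ge2^{-h}$ for all $y$, $\|r_{y^*}\|\le1$ and $|y^*|\le2^h$.

**Lemma 3.2.** *Suppose that, for every problem (3.1), $T(\xi)$ integrals suffice to find $y$ with $|y-y^*|\le\xi$. Then, for $0<\varepsilon<1$,*

$$N_{p,h}(\varepsilon)\le C+2^h\,T\big(c\,\varepsilon^{\max(2,p)/\min(1,q-1)}\big).$$

*Proof.* If all $\alpha_i\le0$, then $x^*=0$. So assume $x^*\neq0$. Call $I\subset\{1,\dots,h\}$ *eligible* if $(f_i)_{i\in I}$ is independent and $(\alpha_i)_{i\in I}\ne0$. Lemma 3.1 identifies the eligible sets. For such $I$, let $x_I$ be the point of least norm in

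$$L_I=\{z:\langle f_i,z\rangle=\alpha_i,\ i\in I\}.$$

By Lemma 2.1, $x^*=x_I$ when $I$ indexes a maximal independent family of constraints active at $x^*$. This $I$ is eligible.

For each eligible $I$, elimination and Lemma 3.1 give a normalized system and $\varrho>0$ with

$$L_I=\{z:\langle b_i,z\rangle=0\ (i\le k),\ \langle a,z\rangle=\varrho\}.$$

Since $\nabla\Psi(y^*)=0$, Hölder's inequality gives $x_I=\varrho\,\theta(r_{y^*})/\|r_{y^*}\|^q$, and $\|x_I\|\ge\varrho$. Let $\hat x_I$ be the same expression with $y^*$ replaced by its approximation. For small $\xi$, Lemma 2.2(2) gives

$$\|\hat x_I-x_I\|\le\zeta\|x_I\|,\qquad\zeta=C\xi^{\min(1,q-1)}\le\tfrac12.$$

It remains to select one $\hat x_I$. Let $(e_i)$ be a normalized system with the same span as the $f_i$, and put $\mathbf e(z)=(\langle e_i,z\rangle)_i$. Then $K=\mathbf e^{-1}(P)$ for a known polyhedron $P$. Among the $\hat x_I$ satisfying

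$$\operatorname{dist}_\infty(\mathbf e(\hat x_I),P)\le2\zeta\|\hat x_I\|,$$

return one of least norm, say $\hat x$. The approximation of $x^*$ passes this test, so $\|\hat x\|\le(1+\zeta)\|x^*\|$.

By the Hahn–Banach theorem and reflexivity, every vector $u$ equals $\mathbf e(z)$ for some $z$ with $\|z\|\le2^h|u|_\infty$. Hence there is $z\in K$ with $\|z-\hat x\|\le C\zeta\|x^*\|$. Lemma 2.2(1), applied to $z$, yields $\|\hat x-x^*\|\le C\zeta^{1/\max(2,p)}\|x^*\|$. □

## 4. Algorithms for the projection step

We begin with the two standard cases.

**Theorem 4.1.** *If $q$ is an even integer, then $N_{p,h}(0)\le\binom{q+h-1}{q}$. If $p>2$, then $N_{p,h}(\varepsilon)\le C\log(1/\varepsilon)$ for small $\varepsilon>0$.*

*Proof.* For even $q$, compute all moments $\int f_1^{n_1}\cdots f_h^{n_h}$ with $\sum n_i=q$. They determine the polynomials $w\mapsto\langle f_i,\theta(\sum_lw_lf_l)\rangle$. Multipliers as in Lemma 2.1 can therefore be chosen without further integrals.

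For $p>2$, apply the center of gravity method to $\Psi$ on $B(0,2^h)$. Each step needs $\Psi$ and $\nabla\Psi$, hence $k+1$ integrals. After $n$ steps it gives $y$ with $\Psi(y)-\Psi(y^*)\le C(1-1/e)^{n/k}$; see [4]. Lemma 2.2(1) in $L_q$ then gives $|y-y^*|\le Ce^{-cn}$, and Lemma 3.2 applies. □

For the rest of this section let $q>2$ and $\beta=q-2$. On $\Omega=\{b\ne0\}$ put $d\pi=|b|^qd\omega$, and replace $a,b,r_y$ by their quotients by $|b|$. With this convention,

$$|b|=1,\qquad\pi(\Omega)\le C,\qquad\int|b\cdot v|^qd\pi\ge c|v|^q,\qquad\nabla\Psi(y)=\int\theta(r_y)\,b\,d\pi.$$

A $\pi$-integral of a Borel function of $(a,b)$ with growth $O(1+|a|^q)$ counts as one integral in Definition 2.1.

We first treat two half-spaces, the case needed for (1.2). Here only $k=1$ requires work, and $\pi$ is a probability measure. Writing $t$ for $y$ and $s=-ab$, we have

$$\Psi'(t)=\int\theta(t-s)\,d\pi,\qquad\Psi''(t)=(q-1)\int|t-s|^\beta d\pi.$$

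Put $R(t)=2|\Psi'(t)|^{1/(q-1)}$, and let $[u]_R$ be the point of $[-R,R]$ nearest to $u$.

**Algorithm 4.1.** Choose integers $n,n_0$ and start from $t=0$.

1. Repeat $n$ times: $t\leftarrow t+\int[s-t]_{R(t)}\,d\pi$.
2. Apply $n_0$ bisection steps for $\Psi'$ to $[t-R(t),t+R(t)]$. Call the resulting interval $I$, and let $t$ be its midpoint.
3. Repeat $n$ times: $t\leftarrow P_I\big(t-\Psi'(t)/\Psi''(t)\big)$, leaving $t$ unchanged if $\Psi''(t)=0$.

Each step uses at most two integrals and a bounded number of elementary scalar operations.

**Theorem 4.2.** *Let $q>2$ and $k=1$. There are $n_0$ and $C$, depending only on $q$, such that Algorithm 4.1 returns $t$ with $|t-t^*|\le\xi$ whenever $0<\xi\le1/16$ and $n\ge C\log\log(1/\xi)$.*

*Proof.* Put $\gamma=\min(1,\beta)$, $\sigma=(\int|t^*-s|^\beta d\pi)^{1/\beta}\le1$ and $\bar\sigma=\max(\sigma,\xi)$. By Lemma 2.2(3),

$$|t-t^*|\le R(t)\le C(\sigma+|t-t^*|).$$

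Thus $t^*$ lies in the truncation interval, and an update $t^+$ in the first stage satisfies

$$|t^+-t^*|\le\int\min\{|s-t^*|,2R(t)\}\,d\pi\le(2R(t))^{1-\gamma}\sigma^\gamma.$$

For $w=1+|t-t^*|/\bar\sigma$, this gives $\log w^+\le(1-\gamma)\log w+C$. Initially $w\le C/\xi$. Hence the first stage ends with $w\le C$ and $R(t)\le C\bar\sigma$.

The second stage gives an interval $I\ni t^*$ of length at most $\eta\bar\sigma$, where $\eta=C2^{-n_0}$. Take $n_0$ so large that $\eta\le1$. If $\sigma\le\xi$, every point of $I$ is accurate enough.

If $\sigma>\xi$, put $d=|t-t^*|/\sigma\le\eta$ for $t\in I$. Then

$$|\Psi''(t)/\Psi''(t^*)-1|\le Cd^\gamma.$$

This follows from the subadditivity of $u^\beta$ when $\beta\le1$, and from Minkowski's inequality when $\beta\ge1$. For $n_0$ large enough, a Newton step therefore gives $d^+\le Cd^{1+\gamma}$, with $C\eta^\gamma\le1/2$. After $n$ steps, $Cd^\gamma\le2^{-(1+\gamma)^n}$, which proves the claim. □

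For $k\ge2$, the Hessian of $\Psi$ may degenerate at different scales in different directions. We handle this with a computable error bound. Fix $y\in\mathbb R^k$ and $\delta>0$, and put $E=\{|r_y|\le2\delta\}$ and $E'=\Omega\setminus E$. For $z\in B(y,\delta)$,

$$|r_z|\le3\delta\ \text{ on }E,\qquad\delta\le\tfrac12|r_y|\le|r_z|\le2|r_y|\ \text{ on }E'. \tag{4.1}$$

With $n=\lceil q\rceil-2$, define

$$\begin{aligned}M_z[v]&=\int_{E'}\sum_{i=0}^n\frac{\theta^{(i)}(r_y)}{i!}\big(b\cdot(z-y)\big)^i\,(b\cdot v)\,d\pi,\\ G_z[v]&=\int_E(r_z/\delta)^2(b\cdot v)^2d\pi+\int_{E'}(b\cdot v)^2d\pi,\\ S[v]&=\int_{E'}|r_y|^\beta(b\cdot v)^2d\pi.\end{aligned}$$

These are polynomials in $(z,v)$, and at most $C$ integrals give all their coefficients.

Since $\theta^{(n)}$ is Hölder continuous of order $q-1-n$, the Taylor remainder on $E'$ is at most $C\delta^{q-1}$. On $E$ we have $|\theta(r_z)|\le C\delta^{q-1}|r_z/\delta|$. The Cauchy–Schwarz inequality therefore gives

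$$|\nabla\Psi(z)\cdot v-M_z[v]|\le C_0\delta^{q-1}G_z[v]^{1/2}. \tag{4.2}$$

For $v=z-y^*$, Lemma 2.2(3) and (4.1) give $\nabla\Psi(z)\cdot v\ge c_0(|v|^q+S[v])$. A two-term estimate of this kind also underlies [1]. Consequently $v=z-y^*$ satisfies

$$c_0\big(|v|^q+S[v]\big)\le|M_z[v]|+C_0\delta^{q-1}G_z[v]^{1/2}. \tag{4.3}$$

Let $\rho_{y,\delta}(z)$ be the supremum of $|v|$ over all solutions of (4.3). It is finite and is determined by the computed coefficients. Moreover,

$$|z-y^*|\le\rho_{y,\delta}(z)\qquad\text{for all }z\in B(y,\delta). \tag{4.4}$$

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the quadratic form $H[v]=\int|r_{y^*}|^\beta(b\cdot v)^2d\pi$, and put

$$\Lambda=\{0\}\cup\{\beta^{-1}\log(1/\lambda_i):\lambda_i>0\}.$$

This set of at most $k+1$ logarithmic scales is used only in the analysis.

**Lemma 4.1.** *There are $C_*\ge1$ and $c_*\in(0,1)$, depending only on $p$ and $h$, such that $y^*\in B(y,\delta)$ implies*

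$$\rho_{y,\delta}(y^*)\le C_*\,\delta\,\exp\big(-c_*\operatorname{dist}(\log(1/\delta),\Lambda)\big).$$

*Proof.* Let $v=\delta w$ solve (4.3) with $z=y^*$, and write $G=G_{y^*}$. Since $\nabla\Psi(y^*)=0$, (4.2) gives

$$|w|^q+\delta^{-\beta}S[w]\le CG[w]^{1/2}\le C|w|. \tag{4.5}$$

Thus $|w|\le C$ and $S[w]\le C\delta^\beta$. By (4.1), also $H[w]\le C\delta^\beta$. Write $w=\sum w_iv_i$ in an orthonormal eigenbasis of $H$, and put $\tau_i=\lambda_i\delta^{-\beta}$. Then

$$|w_i|\le C\min(1,\tau_i^{-1/2}).$$

Let $\kappa=\min(1,2/\beta)$, so that $\min(1,u^2)\le|u|^{\beta\kappa}$. By (4.1) and Hölder's inequality,

$$G[v_i]\le9\int\min\big(1,|r_{y^*}/\delta|^2\big)(b\cdot v_i)^2d\pi\le C\min(1,\tau_i^\kappa).$$

Inserting both estimates in (4.5), we obtain

$$|w|^q\le C\sum_i|w_i|\,G[v_i]^{1/2}\le C\sum_{\tau_i>0}\exp\big(-\tfrac\kappa2|\log\tau_i|\big).$$

Since $|\log\tau_i|\ge\beta\operatorname{dist}(\log(1/\delta),\Lambda)$, the lemma holds with $c_*=\beta\kappa/(2q)$. □

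**Algorithm 4.2.** Fix $\xi\in(0,1/16]$, and put $z_0=0$ and $R_0=2^h$. Given $z_j$ and $R_j$, perform the following round.

1. Put $\delta_j=R_j/(6C_*)$. Cover $B(z_j,R_j)$ by at most $(18C_*)^k$ balls $B(y,\delta_j)$, and compute $M,G,S$ for each.
2. Let $\rho_j$ be the infimum of $\rho_{y,\delta_j}(z)$ over these balls and their points $z$. Put $R_{j+1}=\max(\xi,2\rho_j)$.
3. Choose one of the balls and a point $z_{j+1}$ in it with $\rho_{y,\delta_j}(z_{j+1})\le R_{j+1}$. If $R_{j+1}=\xi$, return $z_{j+1}$.

**Theorem 4.3.** *Let $1<p<2$. Algorithm 4.2 returns a point within $\xi$ of $y^*$ after at most $C\log\log(1/\xi)$ integrals. Consequently $N_{p,h}(\varepsilon)\le C\log\log(1/\varepsilon)$ for small $\varepsilon>0$.*

*Proof.* The choice of $z_{j+1}$ is possible because $R_{j+1}>\rho_j$. By (4.4), $y^*\in B(z_j,R_j)$ for every $j$. Each round uses at most $C$ integrals, so it suffices to count the rounds that do not stop.

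Put $u_j=\log(1/\delta_j)$ and $d_j=\operatorname{dist}(u_j,\Lambda)$. One of the covering balls contains $y^*$. In a round that does not stop, Lemma 4.1 therefore gives $R_{j+1}\le\frac13R_je^{-c_*d_j}$. Hence

$$c_*(1+d_j)\le u_{j+1}-u_j\le\log(2^h/\xi). \tag{4.6}$$

Group these rounds by a point of $\Lambda$ nearest to $u_j$, and by the integer $i\ge0$ with $2^i\le1+d_j<2^{i+1}$. By (4.6), there are at most $C\log\log(1/\xi)$ groups. Within a group, the $u_j$ lie in an interval of length $2^{i+2}$ and are at least $c_*2^i$ apart. So each group has at most $1+4/c_*$ members. The last assertion follows from Lemma 3.2. □

## 5. Lower bounds for the projection step

Trivial constraints can be appended to (2.1), so it suffices to take $h=2$. Write $\mathbf d_s$ for the unit mass at $s$. For a finite signed measure $\mu$ on $[0,1]$, let $\|\mu\|$ be its total variation, and put

$$\phi_t(s)=\theta(t-s),\qquad F_\mu(t)=\int\phi_t\,d\mu.$$

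Let $\mathcal M$ be the set of measures with $\mu\ge\frac14(\mathbf d_0+\mathbf d_1)$ and $\|\mu\|\le1$. For $\mu\in\mathcal M$, the strictly increasing function $F_\mu$ has a unique zero $t(\mu)$. The two atoms force $t(\mu)\in[c,1-c]$.

Given $\mu\in\mathcal M$, let $f_1$ have distribution $\mu$ on $(0,\|\mu\|)$ and vanish elsewhere. Put $f_2=-\mathbf 1_{(0,\|\mu\|)}$ and $\alpha=(1,0)$. By Lemma 2.1,

$$x^*=d\,\theta\big(f_1+t(\mu)f_2\big),\qquad d^{-1}=\int|s-t(\mu)|^qd\mu. \tag{5.1}$$

On these data, an answer equals $\Phi(0,0)+\int\varphi\,d\mu$, where $\varphi(s)=\Phi(s,-1)-\Phi(0,0)$. We call the bounded Borel function $\varphi$ a *query*.

**Lemma 5.1.** *Suppose a method of sufficiently small error $\varepsilon$ receives the same answers for $\mu,\mu'\in\mathcal M$. Then $|t(\mu)-t(\mu')|\le C\varepsilon$.*

*Proof.* Both runs end with the same $\Theta$. Let $t=t(\mu)$. Since $\|x^*\|\le d$ and both atoms have mass at least $1/4$,

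$$|\Theta(0,-1)+d\,t^{q-1}|\le4\varepsilon d,\qquad|\Theta(1,-1)-d\,(1-t)^{q-1}|\le4\varepsilon d.$$

So $-\Theta(0,-1)/\Theta(1,-1)$ is within $C\varepsilon$ of $(t/(1-t))^{q-1}$. The same holds for $t(\mu')$, and the claim follows. □

**Lemma 5.2.** *Suppose $q$ is not an even integer. Let $I\subset[0,1]$ be a closed interval of length $\ell>0$, and let $V\subset L_1(0,1)$ be a subspace of dimension less than $n$. Then $\operatorname{dist}_{L_1}(\phi_t,V)\ge c(\ell/n)^q$ for some $t\in I$.*

*Proof.* Fix an integer $M>q$, and put $g(x)=\sum_{l=0}^M(-1)^l\binom Ml\theta(l-x)$. Then $g(x)=O(|x|^{q-1-M})$ at infinity, so $g\in L_1(\mathbb R)$. Also $g\ne0$, since $\theta$ is infinitely differentiable away from $0$ but not at $0$. Choose $A\ge M$ with $\int_{-A}^A|g|\ge\frac34\|g\|_1$.

Put $\tau=\ell/(2An)$, and split $I$ into $n$ equal intervals with centers $z_i$. The function

$$g_i(s)=\tau^{q-1}g\Big(\frac{s-z_i}\tau\Big)=\sum_{l=0}^M(-1)^l\binom Ml\phi_{z_i+l\tau}(s)$$

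has at least three quarters of its $L_1(\mathbb R)$ norm on the $i$th interval. Hence

$$\Big\|\sum w_ig_i\Big\|_{L_1(0,1)}\ge\tfrac12\tau^q\|g\|_1\sum|w_i|.$$

By Lemma 2.3, for some $w\ne0$ the left side equals $\operatorname{dist}(\sum w_ig_i,V)$. This distance is at most $2^M\max_{t\in I}\operatorname{dist}(\phi_t,V)\sum|w_i|$. □

**Theorem 5.1.** *Let $1<p<2$, and suppose $q$ is not an even integer. Then, for small $\varepsilon>0$,*

$$N_{p,2}(\varepsilon)\ge\frac{\log\log(1/\varepsilon)}{\log q}-C.$$

*Proof.* Fix a method with $N$ integrals and error $\varepsilon$. For $\|u\|_\infty\le1$, put

$$\mu[u]=\tfrac14(\mathbf d_0+\mathbf d_1)+\tfrac14(1+u)\,ds\in\mathcal M.$$

We construct $u_j,v_j$ with $\|u_j\|_\infty\le1-2^{-j}$ and $\|v_j\|_\infty\le2^{-j-1}$, such that $v_j$ annihilates the first $j$ queries made on $\mu[u_j]$. Let $I_j$ be the interval between $t(\mu[u_j])$ and $t(\mu[u_j+v_j])$, and let $\ell_j$ be its length. Start with $u_0=0$ and $v_0(s)=\frac12\operatorname{sgn}(\frac12-s)$, so that $\ell_0>0$.

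For $j<N$, let $V$ be the span of the first $j+1$ queries on $\mu[u_j]$. By Lemma 5.2, there is $t\in I_j$ with

$$\Delta:=\operatorname{dist}_{L_1}(\phi_t,V)\ge c\big(\ell_j/(j+2)\big)^q.$$

By the intermediate value theorem, some $u_{j+1}=u_j+\zeta v_j$ with $\zeta\in[0,1]$ has $t(\mu[u_{j+1}])=t$. This change preserves the first $j$ answers, and hence the first $j+1$ queries. The Hahn–Banach theorem gives $v_{j+1}$ annihilating $V$, with $\|v_{j+1}\|_\infty=2^{-j-2}$ and $\int v_{j+1}\phi_t=2^{-j-2}\Delta$.

Each $F_\mu$ with $\mu\in\mathcal M$ is $(q-1)$-Lipschitz on $[0,1]$. Therefore $\ell_{j+1}\ge2^{-j-4}\Delta/(q-1)$, and

$$\log(1/\ell_{j+1})\le q\log(1/\ell_j)+C(j+1).$$

It follows that $\log(1/\ell_N)\le Cq^N$. On the other hand, Lemma 5.1 gives $\ell_N\le C\varepsilon$. □

Now let $p>2$ and $\gamma=q-1\in(0,1)$. A unit mass near $t$ changes $F_\mu$ by about $\ell^\gamma$ across an interval of length $\ell$, whereas a distant mass changes it by $O(\ell)$. We shall move the zero with nearby masses, and cancel their effect on the queries with distant ones. The next lemma selects the distant points. In it, $\|\cdot\|_\infty$ is the supremum over all points of $[0,1]$.

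For $\tau\in\{\frac13,\frac23\}$, put

$$k_\tau(\sigma)=\theta(\tau-\sigma)+\theta(\sigma),\qquad\Omega_\tau=\{\sigma\in[0,1]:|\sigma-\tau|\ge\tfrac1{12}\}.$$

Note that $\gamma/3\le k_\tau\le2$ on $[0,1]$.

**Lemma 5.3.** *There are $\eta\in(0,\gamma/32]$ and $D\ge1$, depending only on $\gamma$, with the following property. Let $\psi$ be bounded, and let $\|K_\tau-k_\tau\|_\infty\le\eta$ for both values of $\tau$. Then, for one of these values, there are $\sigma_1,\sigma_2\in\Omega_\tau$ and functions $L_1,L_2$ with $\|L_i\|_\infty\le D$ such that*

$$w=w(\sigma_1)L_1+w(\sigma_2)L_2\qquad\text{for all }w\in\operatorname{span}\{\psi,K_\tau\}.$$

*Proof.* With $A=(1/3)^\gamma$ and $B=(2/3)^\gamma$,

$$k_{1/3}(0)k_{2/3}(1)-k_{1/3}(1)k_{2/3}(0)=(B-A)(A+B-1)>0.$$

So for small $\eta$ there is $D_0\ge1$, depending only on $\gamma$, such that

$$\|w\|_\infty\le D_0\max(|w(0)|,|w(1)|)\qquad\text{on }\operatorname{span}\{K_{1/3},K_{2/3}\}. \tag{5.2}$$

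We claim that, for at least one $\tau$,

$$\|w\|_\infty\le4D_0\sup_{\Omega_\tau}|w|\qquad\text{on }\operatorname{span}\{\psi,K_\tau\}. \tag{5.3}$$

Otherwise there is a violating function $w_\tau$ for each $\tau$. By (5.2) it is not a multiple of $K_\tau$, so we may assume that $\psi$ has coefficient $1$ in it. Then $w_{1/3}-w_{2/3}$ lies in the span in (5.2). Let $W=\max_\tau\|w_\tau\|_\infty>0$. The complements of the two sets $\Omega_\tau$ are disjoint, so $\|w_{1/3}-w_{2/3}\|_\infty\ge\frac34W$. But $0$ and $1$ belong to both sets, so (5.2) bounds the same norm by $\frac12W$. This proves the claim.

Fix $\tau$ satisfying (5.3). If the span has dimension two, choose $\sigma_1,\sigma_2\in\Omega_\tau$ at which the absolute evaluation determinant is at least half its supremum, which is positive by (5.3). By Cramer's rule, the corresponding Lagrange basis satisfies $|L_i|\le2$ on $\Omega_\tau$. Hence $\|L_i\|_\infty\le8D_0=:D$. In dimension one, argue in the same way with one point, and put $\sigma_2=\sigma_1$ and $L_2=0$. □

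**Theorem 5.2.** *If $p>2$, then $N_{p,2}(\varepsilon)\ge c\log(1/\varepsilon)$ for small $\varepsilon>0$.*

*Proof.* Fix a method with $N$ integrals and error $\varepsilon$. Put $a=\gamma/8$ and $\kappa=a/(12D)$. Since $\gamma<1$, we can choose $\lambda\in(0,\frac1{24}]$ and $\ell_0\in(0,\frac14]$ with

$$\eta\kappa\lambda^{\gamma-1}\ge51D,\qquad\eta\ell_0^{\gamma-1}\ge32. \tag{5.4}$$

Let $\ell_j=\lambda^j\ell_0$ and $m_j=\kappa^j/8$. All measures in this proof have finite support.

For $j=0,\dots,N$ we construct an interval $I_j=[t_j,t_j+\ell_j]$, a measure $\mu_j$, and a bounded linear map $\mathcal E_j$ from signed measures on $I_j$ to signed measures on $[0,1]$. They will have the following properties.

- (i) Every $\mathcal E_j\nu$ annihilates $\phi_{t_j}$ and the first $j$ queries made on $\mu_j$.
- (ii) $\mu_j+\mathcal E_j\nu\in\mathcal M$ whenever $\nu\ge0$ and $\|\nu\|\le m_j$.
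- (iii) $F_{\mu_j}(t_j)=-am_j\ell_j^\gamma$.
- (iv) On $I_j$, the Lipschitz constant of $F_{\mu_j}$ is at most $\eta m_j\ell_j^{\gamma-1}$, and that of $F_{\mathcal E_j\nu-\nu}$ is at most $\eta\|\nu\|\ell_j^{\gamma-1}$.

For $j=0$, take $t_0=\frac12$ and

$$\mu_0=\tfrac14(\mathbf d_0+\mathbf d_1)+am_0(2\ell_0)^\gamma\mathbf d_1,\qquad\mathcal E_0\mathbf d_s=\mathbf d_s+(2s-1)^\gamma\mathbf d_0.$$

Properties (i)–(iii) follow by substitution. Property (iv) follows from (5.4), because $\theta'(u)\le4$ for $|u|\ge\frac14$.

Suppose stage $j$ is constructed. Put $s(\sigma)=t_j+\ell_j\sigma$. For $\tau\in\{\frac13,\frac23\}$, define $K_\tau$ and $a_\tau$ by

$$F_{\mathcal E_j\mathbf d_{s(\sigma)}}(s(\tau))=\ell_j^\gamma K_\tau(\sigma),\qquad F_{\mu_j}(s(\tau))=-a_\tau m_j\ell_j^\gamma. \tag{5.5}$$

Subtract the values at $t_j$, and use (i), (iii), (iv) and the monotonicity of $F_{\mu_j}$. This gives

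$$\|K_\tau-k_\tau\|_\infty\le\eta,\qquad\gamma/4\le K_\tau\le3,\qquad3a/4\le a_\tau\le a. \tag{5.6}$$

If $j<N$, let $\varphi$ be the $(j+1)$st query on $\mu_j$. Apply Lemma 5.3 to $\psi(\sigma)=\int\varphi\,d(\mathcal E_j\mathbf d_{s(\sigma)})$, obtaining $\tau,\sigma_i,L_i$. Put $t_{j+1}=s(\tau)$ and $s_i=s(\sigma_i)$. Then $I_{j+1}\subset I_j$ and $\operatorname{dist}(s_i,I_{j+1})\ge\ell_j/24$. Define a linear map $\mathcal D$ and a measure $\nu_j$ by

$$\mathcal D\mathbf d_{s(\sigma)}=L_1(\sigma)\mathbf d_{s_1}+L_2(\sigma)\mathbf d_{s_2},\qquad\nu_j=\frac{(a_\tau-a\kappa\lambda^\gamma)\,m_j}{K_\tau(\sigma_1)+K_\tau(\sigma_2)}\,(\mathbf d_{s_1}+\mathbf d_{s_2}).$$

By (5.6), the fraction lies in $[am_j/12,\ m_j/4]$. Finally, put

$$\mu_{j+1}=\mu_j+\mathcal E_j\nu_j,\qquad\mathcal E_{j+1}\nu=\mathcal E_j(\nu-\mathcal D\nu).$$

We check the four properties at stage $j+1$.

For (i), the measures $\mu_j$ and $\mu_{j+1}$ give the same first $j$ answers, hence the same first $j+1$ queries. The measure $\mathcal E_{j+1}\nu$ annihilates the first $j$ queries by induction. It annihilates $\varphi$ and $\phi_{t_{j+1}}$ by the identity in Lemma 5.3, applied to $\psi$ and $K_\tau$.

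For (ii), let $\nu\ge0$ and $\|\nu\|\le\kappa m_j$. Each of the two coefficients of $\mathcal D\nu$ is at most $D\kappa m_j=am_j/12$ in modulus. Hence $\nu_j+\nu-\mathcal D\nu$ is nonnegative, with mass at most $(\frac12+\kappa+2D\kappa)m_j\le m_j$. Property (ii) at stage $j$ applies to this measure.

Property (iii) follows from (5.5) and the choice of $\nu_j$.

For (iv), let $\nu'$ be supported on $\{s_1,s_2\}$. The distance bound and (iv) at stage $j$ show that $F_{\mathcal E_j\nu'}$ has Lipschitz constant at most $25\|\nu'\|\ell_j^{\gamma-1}$ on $I_{j+1}$. Apply this to $\nu_j$ and to $\mathcal D\nu$. The two Lipschitz constants at stage $j+1$ are then at most $14m_j\ell_j^{\gamma-1}$ and $51D\|\nu\|\ell_j^{\gamma-1}$. By (5.4), they satisfy the required bounds.

At stage $N$, consider the two measures

$$\mu_N+\frac{a_\tau m_N}{K_\tau(0)}\,\mathcal E_N\mathbf d_{t_N},\qquad\tau\in\{\tfrac13,\tfrac23\}.$$

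They belong to $\mathcal M$ by (ii) and (5.6), and they give the same $N$ answers by (i). By (5.5), the corresponding zeros are $t_N+\tau\ell_N$. Lemma 5.1 now yields $\lambda^N\ell_0/3\le C\varepsilon$, which proves the theorem. □

Theorems 4.1, 4.3, 5.1 and 5.2 together prove (1.3). Letting $\varepsilon\to0$ answers the question about closed forms.

**Corollary 5.1.** *The projection onto two half-spaces in $L_p(0,1)$ can be computed exactly with a bounded number of integrals, in the sense of Definition 2.1, if and only if $p/(p-1)$ is an even integer.*

**Remark 5.1.** The hard instances occur in (1.2). With the data of (5.1), take $m=2$, $C_i=\{z:\langle f_i,z\rangle\ge\alpha_i\}$, $A_i=0$, $Q_i=Y$ and $x_0=0$. Only $C_1$ is violated at $x_0$. The self-adaptive rule [16, (4.5)] gives $r_0=1$, so $H_0=C_1$ and $x_1=\theta(f_1)/\|f_1\|^q$. Only $C_2$ is violated at $x_1$, so $r_1=1$, $H_1=C_2$ and $H_1'=C_1$. Thus $x_2$ is exactly the point (5.1).

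**Remark 5.2.** The metric projection of $0$ onto one half-space needs only one integral, so two half-spaces are the first case in which (1.3) can arise. For Bregman projections, one half-space is already hard. The Bregman projection of $J_{X^*}f_1$ onto $C_2$, with respect to $\frac12\|\cdot\|^2$, is $J_{X^*}(f_1+t(\mu)f_2)$, a positive multiple of (5.1). The proof of Lemma 5.1 does not use the value of $d$, so both lower bounds also hold for computing this point with relative error $\varepsilon$.

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Fast algorithms for $\ell_p$-regression, arXiv:2211.03963.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[3] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[4] S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn. 8 (2015), 231–357.

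[5] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[6] O. Hanner, On the uniform convexity of $L^p$ and $l^p$, Ark. Mat. 3 (1956), 239–244.

[7] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[8] Y. Li, H. Lin, D.P. Woodruff, The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines, arXiv:2211.07132.

[9] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, Berlin, 1977.

[10] E. Novak, K. Ritter, H. Woźniakowski, Average-case optimality of a hybrid secant-bisection method, Math. Comp. 64 (1995), 1517–1539.

[11] F. Schöpfer, T. Schuster, A.K. Louis, Metric and Bregman projections onto affine subspaces and their computation via sequential subspace optimization methods, J. Inverse Ill-Posed Probl. 16 (2008), 479–506.

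[12] K. Sikorski, Bisection is optimal, Numer. Math. 40 (1982), 111–117.

[13] W. Takahashi, Nonlinear Functional Analysis, Yokohama Publishers, Yokohama, 2000.

[14] W. Takahashi, The split feasibility problem in Banach spaces, J. Nonlinear Convex Anal. 15 (2014), 1349–1355.

[15] F. Wang, Strong convergence of two algorithms for the split feasibility problem in Banach spaces, Optimization 67 (2018), 1649–1660.

[16] F. Wang, Iterative algorithms for a multiple-sets split feasibility problem in Banach spaces, Appl. Set-Valued Anal. Optim. 2 (2020), 285–293.

[17] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, J. Complexity 10 (1994), 271–280.
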